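# ON THE NUMBER OF OBSERVERS NEEDED TO IDENTIFY A HIDDEN MARKOV MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooling the data of several observers can make a hidden Markov model identifiable. We ask how many conditionally independent observers, each with $M$ symbols, a given stationary chain needs. The answer is governed by the least number $\delta$ such that the rows of the transition matrix, and separately its columns, can be split into $\delta$ linearly independent sets.

For every chain with positive transition probabilities, the least number of observers that can give identifiability lies between $\lceil\log_M\delta\rceil$ and $\lceil\log_M\delta\rceil+3$, whatever the number of states. For every irreducible chain, almost every choice of $2\lceil\log_M\delta\rceil+1$ observers succeeds. We also find, up to an additive constant, how many generic observers the worst irreducible chain of a given corank needs.

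***Index Terms***— Hidden Markov Models, Multiple Observers, Identifiability, Singular Transition Matrices, Matroids

## 1. INTRODUCTION

A network attack may be visible to many providers, none of whom can determine its dynamics alone. Nguyen and Roughan [1] modelled this situation by a Hidden Markov Model (HMM) with several observers. They gave sufficient conditions for the pooled data to identify the model, and left necessary conditions open. Since each extra participant has a cost, the underlying question is how many observers a given chain requires.

For non-singular ergodic chains, one observer is enough if its output distributions are distinct [2, 3]. The theorem of [1] also assumes non-singularity. The difficult chains are therefore the singular ones. They arise whenever two states have the same future, or outputs are attached to transitions, and results for generic transition matrices [4, 5] do not cover them.

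Less is known about these chains. Huang et al. [5] treat some of them when the output distributions are linearly independent. One can also ignore time and regard the data as a mixture of $N$ product distributions, for which $2\lceil\log_M N\rceil+1$ generic observers suffice [4]. That count grows with the number of states $N$ and takes no account of the chain.

The closest work is that of Tune, Nguyen and Roughan [6], who proposed a rank condition as necessary and sufficient. We prove its necessity for positive chains in Section 3, but it is not sufficient. A two-state i.i.d. chain with two generic binary observers satisfies it, although five parameters then describe a three-dimensional family of laws.

In this paper we show that one invariant $\delta$ of the transition matrix controls the number $m$ of observers. Write $\ell(s)$ for the least positive integer $n$ with $M^{n-4}\ge ns$, so that
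$$\ell(s)=\log_M s+\log_M(1+\log_M s)+O(1)$$
with an absolute constant. For a stationary irreducible chain whose transition matrix has rank $N-c$, we prove the following.

| Number of observers | The model is identifiable for |
|---|---|
| $m<\log_M\delta$ | no choice of observers, if the chain is positive |
| $m\ge\lceil\log_M 2\delta\rceil+2$ | some choice |
| $m\ge\ell(2\delta)+1$ | a non-empty open set of choices |
| $m\ge2\lceil\log_M\delta\rceil+1$ | almost every choice |
| $m\ge\ell(2c+2)+1$ | almost every choice |

The first two rows agree to within three observers for every positive chain. The third and fifth are optimal in the worst case, up to an additive constant. Identical observers also help, contrary to statements in [1, 6], but a positive chain needs $\Theta(\delta^{1/(M-1)})$ of them for fixed $M$.

We follow [4] in writing the law as a tensor of past, present and future. The main new step is Lemma 5, which gives an exact criterion for the past and future to have full rank under generic observers, with no invertibility assumption.

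## 2. HIDDEN MARKOV MODELS

The hidden chain has $N\ge2$ states, an irreducible transition matrix $A$, and starts in its stationary distribution $\pi$. It is *positive* if all entries of $A$ are positive. We write $a_i$ for the $i$-th row of $A$, $a_i'$ for its $i$-th column, and $e$ for the all-ones column vector.

There are $m\ge1$ observers with a common alphabet $\mathcal V$ of size $M\ge2$. Observer $j$ has an $N\times M$ stochastic matrix $B^{(j)}$ with rows $b_i^{(j)}$. Given the states, all outputs are independent. The joint output distribution in state $i$ is thus
$$b_i=b_i^{(1)}\otimes\cdots\otimes b_i^{(m)}.$$
For $y\in\mathcal V^m$ let $B(y)=\operatorname{diag}\{b_1(y),\dots,b_N(y)\}$. The model $\lambda=\{\pi,A,\{B^{(j)}\}\}$ has the law
$$\mathbb P_\lambda(y_1,\dots,y_T)=\pi B(y_1)AB(y_2)\cdots AB(y_T)e.\tag{1}$$

A *competitor* is any stationary model of this form with at most $N$ states and the same law. It need not be irreducible, and we pad it to $N$ states with states of probability zero. We call $\lambda$ *identifiable* if every competitor is a relabelling of $\lambda$, and *locally identifiable* if some neighbourhood of $\lambda$ contains no competitor other than $\lambda$.

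Unless stated otherwise the observers are *heterogeneous*, meaning that their matrices can be chosen separately. They are *homogeneous* if they share one matrix. "Almost every" refers to Lebesgue measure on these matrices, with $A$ held fixed. The possible joint output distributions of $p$ observers span a space of dimension
$$D(p)=M^p\ \ \text{(heterogeneous)},\qquad D(p)=\binom{p+M-1}{p}\ \ \text{(homogeneous)}.$$

Let $\delta_{\rm row}$ be the least number of linearly independent sets into which the $N$ rows of $A$ can be partitioned. Define $\delta_{\rm col}$ in the same way for the columns, and put
$$\delta=\max\{\delta_{\rm row},\delta_{\rm col}\}.$$
No row or column is zero. Hence $\delta\le c+1$ when $A$ has rank $N-c$, as we can take one basis and $c$ singletons. Also $\delta=1$ exactly when $A$ is non-singular. We need two results on matroids, the first of which comes with a polynomial-time algorithm.

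**Lemma 1.** *(i) [7] We have $\delta_{\rm row}=\max_{S\ne\emptyset}\lceil |S|/\operatorname{rank}\{a_i:i\in S\}\rceil$, and likewise for columns.*

*(ii) [8] The states can be partitioned into at most $2\delta$ classes, each having both independent rows and independent columns.*

For words $w=y_1\cdots y_N$, define matrices $G$ and $H$ by
$$G(i,w)=[\pi B(y_1)A\cdots AB(y_N)]_i,\qquad H(i,w)=[B(y_1)A\cdots AB(y_N)e]_i .$$
We call the model *observable* if both have rank $N$. By (1), the law of $2N+1$ consecutive outputs is the tensor
$$\sum_{i=1}^N u_i\otimes b_i\otimes v_i,\qquad u_i=G^{T}a_i',\quad v_i=a_iH.\tag{2}$$
Its summands are the *terms* of the model. The vector $u_i$ has total mass $\pi_i$, and $v_i$ is a probability vector. In an observable model the $u_i$ have the same linear dependencies as the columns of $A$, and the $v_i$ have the same as the rows.

**Lemma 2.** *If $H$ has rank $N$, a competitor with the same terms as $\lambda$, in the same order, equals $\lambda$.*

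*Proof.* The mass and marginals of the $i$-th term determine $\pi_i>0$, each $b_i^{(j)}$, and $v_i$. Row $i$ of $H$ is the tensor product of $b_i$ with the marginal of $v_i$ on its first $N-1$ outputs. So the competitor has the same $H$, and its transition matrix satisfies $\tilde AH=AH$. Hence $\tilde A=A$. □

We use the following case of Kruskal's theorem.

**Lemma 3.** *[9] Let $x_1,\dots,x_s$ be independent, let $x_1',\dots,x_s'$ be independent, and let $z_1,\dots,z_s$ be non-zero and pairwise non-proportional. Every expression of $\sum_i x_i\otimes z_i\otimes x_i'$ as a sum of at most $s$ rank-one tensors has these same summands, up to order.*

## 3. HMMS WITH TOO FEW OBSERVERS

The condition proposed in [6] is that the vectors $b_i\otimes a_i$ be independent. When it fails for a positive chain, there is a whole segment of equivalent models.

**Theorem 1.** *If $A$ is positive and $D(m)<\delta$, the model is not identifiable, even locally, for any choice of observation matrices.*

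*Proof.* Suppose first that $D(m)<\delta_{\rm row}$. By Lemma 1(i), some set $S$ has $|S|>D(m)\operatorname{rank}\{a_i:i\in S\}$. The vectors $b_i\otimes a_i$, $i\in S$, are then dependent. So there is a row vector $\xi\ne0$ with
$$\xi B(y)A=0\quad\text{for all }y.\tag{3}$$
Multiplying by $e$ gives $\xi B(y)e=0$. Summing over $y$ gives $\xi A=0$ and $\xi e=0$. For small $\epsilon$, the matrix $\tilde A=A+\epsilon e\xi$ is therefore positive and stochastic, with stationary distribution $\tilde\pi=\pi+\epsilon\xi$.

Every vector $h=B(y_1)A\cdots AB(y_T)e$ satisfies $\xi h=0$, so $\tilde Ah=Ah$ and $\tilde\pi h=\pi h$. Evaluating (1) from the right shows that all these models have the same law.

If $D(m)<\delta_{\rm col}$, apply the same argument to the reversed chain $\operatorname{diag}(\pi)^{-1}A^T\operatorname{diag}(\pi)$. A set of its rows is independent exactly when the corresponding columns of $A$ are. Then reverse time in the resulting competitors. □

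## 4. MULTI-OBSERVER HMMS WITH SINGULAR TRANSITIONS

In this section $A$ is any irreducible transition matrix. We repeatedly use the fact that a matrix with polynomial entries attains its maximal rank outside a proper algebraic set, and hence almost everywhere.

### 4.1. Observability

**Lemma 4.** *Let $\beta_i$ be the joint output distribution, in state $i$, of a group of $p$ observers. If $D(p)\ge\delta_{\rm row}$, the vectors $\beta_i\otimes a_i$ are independent for almost every choice of observation matrices. The same holds for $\delta_{\rm col}$ and $\beta_i\otimes a_i'$.*

*Proof.* One example suffices. Partition the rows into $\delta_{\rm row}$ independent sets. Give all states in a set the same $\beta_i$, using linearly independent distributions for the different sets. □

We must pass from this one-step condition to the rank of $H$. The usual argument for non-singular chains fails here, because multiplication by $A$ can undo the dimension gained from an observation.

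We instead adapt an idea from structural controllability [10], where the unreachable modes of a generic system are shown to be zero. The next lemma does this for a non-commuting family of matrices.

**Lemma 5.** *Fix the matrices of some observers, possibly none. Let the others, at least one, be free, either with separate matrices or with one shared matrix.*

*If the vectors $b_i\otimes a_i$ are independent for some choice of the free matrices, then $H$ has rank $N$ for almost every choice. The same holds for $b_i\otimes a_i'$ and $G$.*

*Proof.* The parameters are the entries in the first $M-1$ columns of the free matrices. We let them be complex, keeping all row sums equal to one.

Put $L(y)=AB(y)$ and $Z=A\mathbb C^N$. Let $Y\subseteq Z$ be the smallest subspace that contains $e$ and is invariant under every $L(y)$. It is spanned by the products of at most $N-1$ factors $L(y)$ applied to $e$. Products of exactly $N-1$ factors suffice, because $\sum_yL(y)e=e$. Thus the column space of $H$ is $\sum_yB(y)Y$.

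Independence of the $b_i\otimes a_i$ says that
$$\sum_yB(y)Z=\mathbb C^N,\tag{4}$$
and this holds on a non-empty Zariski-open set. It therefore suffices to prove that $Y=Z$ generically.

Let $\Omega$ be the Zariski-open set on which $\dim Y$ is maximal. For a non-empty word $w=y_1\cdots y_k$, let $f_w$ be the trace of $L(y_1)\cdots L(y_k)$ on $\mathbb C^N/Y$. Choosing a basis of $Y$ from the spanning vectors above and using Cramer's rule shows that $f_w$ is a rational function, regular on $\Omega$.

*Step 1: each $f_w$ is constant.* Start at a point of $\Omega$ and vary one parameter $\theta$, which belongs to a state $i$ and a symbol $v$. We remain in $\Omega$ for all but finitely many $\theta$. Let $d$ be the number of observers that share this parameter. Each $b_i(y)$ is a polynomial of degree at most $d$ in $\theta$, while $b_l(y)$ does not depend on $\theta$ for $l\ne i$.

Consider the outputs $y$ in which all $d$ of these observers emit $v$, and let $p_l$ be the sum of $b_l(y)$ over them. Then $p_i=\theta^d$. Summing $L(y)e$ over the same outputs gives $\sum_lp_la_l'\in Y$. If $\Pi$ is the orthogonal projector onto $Y^\perp$, it follows that
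$$\theta^d\,\Pi a_i'=-\sum_{l\ne i}p_l\,\Pi a_l'.$$

The projector depends on $\theta$, but its norm is at most one. So both $\Pi a_i'$ and $\theta^d\Pi a_i'$ are bounded as $\theta$ ranges over $\mathbb C$. Column $l$ of $\Pi L(y)$ is $b_l(y)\Pi a_l'$, so $\Pi L(y)$ is bounded too. Since $Y$ is invariant,
$$f_w=\operatorname{tr}\big(\Pi L(y_1)\cdots\Pi L(y_k)\big).$$
Hence $f_w$ is a bounded rational function of $\theta\in\mathbb C$, and is constant in $\theta$. All partial derivatives of $f_w$ thus vanish on $\Omega$, so $f_w$ is constant.

*Step 2: each $f_w$ is zero.* Let $R$ be an invertible $M\times M$ matrix with $Re=e$, and replace every free matrix $B^{(j)}$ by $B^{(j)}R$. This replaces $L(y)$ by $\sum_{y'}L(y')\mathbf R(y',y)$. Here $\mathbf R$ is the Kronecker product with a factor $R$ for each free observer and a factor $I$ for each fixed one.

The span of the $L(y)$ is unchanged, and so is $Y$. By Step 1, the constant row vector $f=(f_w)_{|w|=k}$ satisfies
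$$f\,\mathbf R^{\otimes k}=f.$$
By continuity this holds for every $R$ with $Re=e$, invertible or not.

Take all rows of $R$ to be the indicator of one symbol $v$. Then $f$ is supported on words in which every free observer always emits $v$. Two different symbols give disjoint sets of words, so $f=0$.

*Step 3: $Y=Z$.* The non-empty products of the $L(y)$ span an algebra of operators on $\mathbb C^N/Y$. By Step 2, every power of every element has trace zero, so every element is nilpotent. A finite-dimensional algebra of nilpotent elements is nilpotent, by Wedderburn's theorem. Thus all sufficiently long products of the $L(y)$ map $\mathbb C^N$ into $Y$.

Multiplying (4) by $A$ gives $\sum_yL(y)Z=Z$. Iterating this identity gives $Z\subseteq Y$, as required.

For $G$, repeat the proof with $A^T$ and its fixed vector $\pi^T$ in place of $A$ and its fixed vector $e$. In Step 1, $p_l$ becomes $\pi_lp_l$, and the argument is unchanged because $\pi_i>0$. □

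**Corollary 1.** *If $D(m)\ge\delta$, the model is observable for almost every choice of observation matrices. Otherwise it is observable for none.*

*Proof.* The first claim follows from Lemmas 4 and 5. If $D(m)<\delta_{\rm row}$, the vector $\xi$ in (3), whose construction did not use positivity, satisfies $\xi H=0$. The columns and $G$ are treated in the same way. □

### 4.2. Generic observers

**Theorem 2.** *Let $A$ be irreducible. Suppose that $D(p)\ge\delta_{\rm col}$, $D(q)\ge\delta_{\rm row}$ and $m\ge p+q+1$, where $p,q\ge0$. Then the model is identifiable for almost every choice of observation matrices. For heterogeneous observers this applies whenever*
$$m\ge\lceil\log_M\delta_{\rm row}\rceil+\lceil\log_M\delta_{\rm col}\rceil+1.$$

*Proof.* Split the observers into groups of sizes $p$, $q$ and $m-p-q$, with joint output distributions $\beta_i$, $\gamma_i$ and $z_i$. For almost every choice, the following hold together:

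- the model is observable, by Corollary 1;
- the $\beta_i\otimes a_i'$ are independent, and so are the $\gamma_i\otimes a_i$, by Lemma 4;
- the probability vectors $z_i$ are distinct.

Regroup (2) as $\sum_i(u_i\otimes\beta_i)\otimes z_i\otimes(\gamma_i\otimes v_i)$. By observability, the first and third families are independent. Lemma 3 shows that any competitor has the same terms up to order, and Lemma 2 completes the proof. □

### 4.3. Designed observers

Theorem 2 spends one group of observers on the past and another on the future. A suitable design lets the same group serve both.

The *distance* of a code in $\mathcal V^n$ is the least number of positions in which two of its words differ. We identify $\mathcal V$ with $\{0,\dots,M-1\}$.

**Lemma 6.** *A code of $s$ words and distance at least 2 exists if $n\ge\lceil\log_Ms\rceil+1$. One of distance at least 3 exists if $n\ge\ell(s)$.*

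*Proof.* For distance 2, take words whose symbols sum to zero modulo $M$.

For distance 3 we may assume $n=\ell(s)$, since constant symbols can be appended. Choose a prime $P$ between $\max(n,M)$ and $2\max(n,M)$. Classify words by $\sum_jy_j$ modulo $2M-1$ and $\sum_jjy_j$ modulo $P$. Some class has at least $M^n/(2MP)\ge M^{n-4}/n\ge s$ words.

Two words in a class cannot differ in exactly one position, by the first sum. If they differ exactly in positions $j$ and $j'$, that sum forces the differences to be $t$ and $-t$, with $0<|t|<M$. The second sum then gives $P\mid t(j-j')$, which is impossible. □

Part (ii) of the next theorem uses the link between codes and tangent spaces of product tensors found in [11].

**Theorem 3.** *Let $A$ be irreducible and the observers heterogeneous.*

*(i) If $m\ge\lceil\log_M2\delta\rceil+2$, the model is identifiable for some choice of observation matrices.*

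*(ii) If $m\ge\ell(2\delta)+1$, it is identifiable for a non-empty open set of choices, and locally identifiable for almost every choice.*

*In particular, if $A$ is positive, the least number $m^*$ of observers that can make the model identifiable satisfies*
$$\lceil\log_M\delta\rceil\le m^*\le\lceil\log_M\delta\rceil+3.$$

*Proof.* (i) Take the classes of Lemma 1(ii), and give them distinct words from a code in $\mathcal V^{m-1}$ of distance at least 2. Let the first $m-1$ observers emit the symbols of the current state's codeword, without noise.

Different classes have disjoint output supports. Hence the $b_i\otimes a_i$ are independent, and so are the $b_i\otimes a_i'$. By Lemma 5 we can choose the last observer so that the model is observable and the rows $z_i=b_i^{(m)}$ are distinct.

Consider a state of positive probability in a competitor. The joint output of its first $m-1$ observers must lie in the code. The support of that output is a Cartesian product, and a product with more than one element contains two words at distance one. So this state also emits a single codeword.

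It follows that, for each class $C$, the competitor's states with the codeword of $C$ give a decomposition of
$$\sum_{i\in C}u_i\otimes z_i\otimes v_i.\tag{5}$$
Within $C$, both the $u_i$ and the $v_i$ are independent. Summing out the middle factor of (5) gives a matrix of rank $|C|$, so at least $|C|$ states are needed. The competitor has at most $N$ states, so it uses exactly $|C|$ for each class. Lemma 3 identifies the terms, and Lemma 2 identifies the model.

(ii) Use the same construction with a code of distance at least 3, and call the resulting model $\lambda$. Let $\mathcal X$ be the manifold of non-zero tensors $u\otimes b^{(1)}\otimes\cdots\otimes b^{(m)}\otimes v$. We claim that the summation map on $\mathcal X^N$ has injective differential at the terms of $\lambda$.

Slice a tangent vector at the $i$-th term according to the output of the first $m-1$ observers. At the codeword of $i$, the slice has the form
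$$s_i=\dot u_i\otimes z_i\otimes v_i+u_i\otimes\dot z_i\otimes v_i+u_i\otimes z_i\otimes\dot v_i .$$
At a word at distance one, it is a multiple of $u_i\otimes z_i\otimes v_i$. All other slices vanish.

Suppose that $N$ such tangent vectors sum to zero. The balls of radius one about the codewords are disjoint, so we may treat each class $C$ separately. The slices at distance one vanish, because the summands of (5) are independent. It remains to consider $\sum_{i\in C}s_i=0$.

Extend $\{u_i\}_{i\in C}$ and $\{v_i\}_{i\in C}$ to bases. By adjusting $\dot z_i$, we may assume that $\dot u_i$ has no $u_i$-coordinate and $\dot v_i$ has no $v_i$-coordinate. Now compare coefficients in the first and third factors:

- the pair $(u_i,v_i)$ gives $\dot z_i=0$;
- for distinct $i,l\in C$, the pair $(u_l,v_i)$ gives $(\dot u_i)_lz_i+(\dot v_l)_iz_l=0$, so both scalars vanish;
- pairs involving an added basis vector show that the remaining coordinates of $\dot u_i$ and $\dot v_i$ vanish.

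This proves the claim. The summation map is therefore injective on a neighbourhood $\mathcal U$ of the terms of $\lambda$.

Suppose that non-identifiable models $\lambda_k$, with transition matrix $A$, converge to $\lambda$. Choose competitors $\tilde\lambda_k$ that are not relabellings of them. Stationary $N$-state models form a compact set, so a subsequence of the $\tilde\lambda_k$ converges to a competitor of $\lambda$. By part (i), after relabelling this limit is $\lambda$.

For large $k$ in the subsequence, the terms of $\lambda_k$ and $\tilde\lambda_k$ lie in $\mathcal U$ and have the same sum. They are thus equal. The matrix $H$ of $\lambda_k$ still has rank $N$, so Lemma 2 gives $\tilde\lambda_k=\lambda_k$, a contradiction.

Finally, injectivity of the differential and full rank of $H$ are maximal-rank conditions on matrices polynomial in the $B^{(j)}$. They hold at $\lambda$, and hence almost everywhere. With Lemma 2 they give local identifiability.

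The bounds on $m^*$ follow from Theorem 1 and part (i). □

### 4.4. Chains of given corank

In terms of the corank, the factor two in Theorem 2 can be removed for almost every choice of observers. We use two further published results. A finite family of non-zero vectors is *connected* if it cannot be split into two non-empty subfamilies whose spans meet only in zero.

**Lemma 7.** *[12, Splitting theorem] Suppose a family of at least two rank-one three-way tensors is connected, and its three lists of factors span spaces of dimensions $d_1,d_2,d_3$. Then the family spans a space of dimension at least $d_1+d_2+d_3-2$.*

**Lemma 8.** *[13] Let $X$ be a smooth, irreducible, non-linear complex projective variety. If the affine tangent spaces at $s+1$ general points are independent, then a general sum of $s$ points of the affine cone over $X$ has no other expression as a sum of at most $s$ such points.*

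Lemma 8 is the identifiability theorem of Massarenti and Mella, with non-defectivity expressed through Terracini's lemma. Their hypothesis of a non-degenerate Gauss map holds for every smooth non-linear variety.

**Theorem 4.** *Let $A$ be irreducible of rank $N-c$. If $m\ge\ell(2c+2)+1$, the model is identifiable for almost every choice of $m$ heterogeneous observers.*

*Proof.* Put $\beta_i=b_i^{(1)}\otimes\cdots\otimes b_i^{(m-1)}$. We first show that three properties hold almost everywhere.

1. The model is observable.
2. Any $2c+2$ or fewer of the $\beta_i$ are independent, and hence so are the corresponding $b_i$.
3. For every set $S$ of at most $2c+1$ states, the tensor $\sum_{i\in S}\pi_ib_i^{(m)}(0)\,\beta_i$ has no other expression as a sum of at most $|S|$ product tensors.

The first follows from Corollary 1, since $M^{m-1}\ge2c+2>\delta$. The second follows by specializing the chosen $\beta_i$ to distinct point masses.

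For the third, let $X$ be the Segre variety of product tensors with $m-1$ factors. Its tangent space at a point mass is spanned by the point masses within distance one. By Lemma 6, it has $2c+2$ independent tangent spaces, so Lemma 8 applies for every $s\le2c+1$. As the observation matrices vary, the summands in property 3 range over a Zariski-dense set of tuples in the cone over $X$. This proves property 3.

Now take a competitor. Form the family consisting of the $N$ terms in (2) and the negatives of the competitor's non-zero terms. It sums to zero. The spans of its connected components form a direct sum, so each component also sums to zero.

Consider a component with $s\ge1$ true terms, indexed by $S$, and $s'\le s$ competing terms. It spans at most $2s-1$ dimensions. By observability, the $u_i$ with $i\in S$ span at least $s-c$ dimensions, and so do the $v_i$. Lemma 7 and property 2 give
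$$2s-1\ge2(s-c)+\min\{s,2c+2\}-2.$$
Hence $s\le2c+1$.

In this component, sum out the past and the future, and set the last observer's output to $0$. Property 3 shows that $s'=s$ and that the competing terms have the same factors $\beta_i$, $i\in S$, up to order. These factors are independent, so the full terms agree one by one.

Thus no component has more true terms than competing terms. There are at most $N$ competing terms in total, so every component has equally many of each. All terms therefore agree, and Lemma 2 applies. □

## 5. EVALUATION

We first check that the iterated logarithm in Theorems 3(ii) and 4 cannot be removed.

**Proposition 1.** *For all $N>c\ge1$ there is a positive chain of rank $N-c$, with $\delta=c+1$, that is not identifiable for almost every choice of $m$ observers whenever $m<\ell(2c+2)-9$.*

*Proof.* Take a positive non-singular chain on $N-c$ states. Split one state into $c+1$ copies with the same row and equal shares of its column. The rank remains $N-c$, and $\delta=c+1$.

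The law depends on the outputs of the copies only through the average of their $b_i$. This average has $M^m-1$ free coordinates and depends polynomially on $(c+1)m(M-1)$ parameters. If $M^m\le(c+1)m$, the constant rank theorem gives a curve of equivalent models through almost every point.

Otherwise $M^{m+5}>32(c+1)m\ge(m+9)(2c+2)$, so $m\ge\ell(2c+2)-9$. □

The following examples compare the results with earlier ones.

*Non-singular and rank-one chains.* If $A$ is non-singular, Theorem 2 with $p=q=0$ recovers generic identifiability from one observer. If $A$ has rank one, then $\delta=N$. Theorem 2 then gives the $2\lceil\log_MN\rceil+1$ heterogeneous observers of [4], and the $2N-1$ homogeneous binary observers of Teicher [14].

*Observers of transitions.* Suppose the outputs depend on the transition just taken by an irreducible chain whose in-degrees and out-degrees are at most $\Delta$. The hidden states are now the edges of its graph.

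Edges with the same head have equal rows, and edges with different heads have rows of disjoint support. Likewise, columns are proportional or disjointly supported according to the tails. So $\delta\le\Delta$, and $2\lceil\log_M\Delta\rceil+1$ generic observers suffice however large the graph is. Here the corank can grow linearly with the size of the graph.

*The value of different viewpoints.* Take any positive chain with $\delta=1024$ and binary observers. No choice of 9 observers works, some choice of 13 works, and almost every choice of 21 works. If the observers are homogeneous, Theorem 1 requires at least 1023, and Theorem 2 shows that 2047 almost always suffice.

## 6. CONCLUSION AND FUTURE WORK

For every positive chain, the number of observers needed for identifiability is determined to within three by the linear dependencies among the rows and columns of its transition matrix. The upper bounds hold for all irreducible chains and use only the law of $2N+1$ consecutive outputs.

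Three questions remain open. For almost every choice of heterogeneous observers, our bounds in terms of $\delta$ differ by a factor of about two, although the bound in terms of corank is tight up to an additive constant. The lower bound assumes a positive chain, and zero transition probabilities may allow fewer observers. Finally, the results concern exact laws and do not bound the amount of data needed for estimation.

## 7. REFERENCES

[1] H. X. Nguyen and M. Roughan, "On the identifiability of multi-observer hidden Markov models," in *Proc. IEEE ICASSP*, 2012.

[2] T. Petrie, "Probabilistic functions of finite state Markov chains," *Ann. Math. Statist.*, vol. 40, pp. 97–115, 1969.

[3] G. Alexandrovich, H. Holzmann, and A. Leister, "Nonparametric identification and maximum likelihood estimation for hidden Markov models," *Biometrika*, vol. 103, pp. 423–434, 2016.

[4] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, vol. 37, pp. 3099–3132, 2009.

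[5] Q. Huang, R. Ge, S. Kakade, and M. Dahleh, "Minimal realization problems for hidden Markov models," *IEEE Trans. Signal Process.*, vol. 64, 2016, arXiv:1411.3698.

[6] P. Tune, H. X. Nguyen, and M. Roughan, "Hidden Markov model identifiability via tensors," in *Proc. IEEE ISIT*, 2013, arXiv:1305.0321.

[7] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 67–72, 1965.

[8] R. Aharoni and E. Berger, "The intersection of a matroid and a simplicial complex," *Trans. Amer. Math. Soc.*, vol. 358, pp. 4895–4917, 2006.

[9] J. B. Kruskal, "Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

[10] J.-P. Corfmat and A. S. Morse, "Structurally controllable and structurally canonical systems," *IEEE Trans. Automat. Control*, vol. 21, pp. 129–131, 1976.

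[11] M. V. Catalisano, A. V. Geramita, and A. Gimigliano, "Ranks of tensors, secant varieties of Segre varieties and fat points," *Linear Algebra Appl.*, vol. 355, pp. 263–285, 2002.

[12] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023, arXiv:2103.15633.

[13] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, vol. 173, 2024.

[14] H. Teicher, "Identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 34, pp. 1265–1269, 1963.
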